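\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mK}{\mathcal K}
\newcommand{\mE}{\mathcal E}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\emph{#1}\enspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Koopman Restriction Bounds and the Curve Problem\\ for Differences of Convex Functions}
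\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a problem posed by Vesel\'y and Zaj\'{\i}\v{c}ek in 1989: must a function on $\R^m$ be a difference of convex functions (DC) if it is DC along every DC curve? The answer is negative for every $m\ge2$. More precisely, for each $1\le k<m$ we construct a $C^1$ function $f$ on $\R^m$ such that, for every DC map $g$ into $\R^m$, the composition $f\circ g$ is DC if and only if $\rank Dg\le k$ almost everywhere. Taking $k=m-1$ gives a function that is DC along all DC maps from lower-dimensional domains, with a uniform linear estimate, and is DC on no open set. Its gradient can have any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. The rank and the regularity are both optimal. The proof bounds the Koopman operator $f\mapsto f\circ g$ by the cost of restricting $f$ to thin plates around the ranges of $Dg$. This parallels, for nonlinear, nonsmooth maps, a factorization used in generalization bounds for width-expanding networks.
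\end{abstract}

\section{Introduction}

Differences of convex functions occur throughout surface geometry and nonconvex optimization. In one variable they are easy to recognize: they are the primitives of functions of locally bounded variation. In several variables the recognition problem goes back to \citet{alexandrov}. A natural approach is to reduce it to one variable. Compositions of DC maps are DC \citep{hartman}, so a DC function is DC along every DC curve. \citet{vz89} asked for the converse. For real functions of finitely many variables, their question is the following.

\begin{problem}
Let $f$ be continuous on an open convex set $D\subset\R^m$, $m\ge2$. Suppose that $f\circ\gamma$ is DC for every DC curve $\gamma:(0,1)\to D$. Must $f$ be DC?
\end{problem}

A theorem stated by \citet{prudnikov} would give a positive answer in the plane. \citet{vz18} refuted that theorem and recorded the problem as open in every dimension $m\ge2$. We know of no later solution. We show that the answer is negative, and that it stays negative when curves are replaced by any DC maps of less than full rank.

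\proofstep{Restriction viewpoint.}
Our restriction bound parallels the operator-theoretic analysis of networks by \citet{source}. They regard a layer as a linear operator acting on the function that follows it. For a width-expanding matrix $W$, they factor this operator as $\mK_W=P_WR_W$, a restriction to $\ran W$ followed by a change of variables. They also point out that an individual function pays only its own restriction cost. We prove a nonlinear counterpart. The domain of a DC map of rank at most $k$ is covered by convex sets, each mapped into a $k$-dimensional plate of radius $\delta$ and thickness $\delta^2$. On each set the pullback factors through restriction to the plate, and the resulting local estimates can be glued.

\proofstep{Volume viewpoint.}
To use this bound we need functions whose restrictions are much cheaper than the functions themselves. We place $N$ small bumps in general position in each cell of a lattice. A plate meets a bounded number of them, however large $N$ is. In the full space, each bump forces the gradient of a controlling convex function to cover a ball, and these balls are disjoint. The full cost therefore grows at least like $N^{1/m}$.

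\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em]
\item \textbf{A Koopman bound for rank-deficient maps.} Theorem~\ref{thm:koopman} bounds nonlinear pullbacks by a plate restriction constant. Its numerical constant is independent of all dimensions.
\item \textbf{Solution of the curve problem.} Theorem~\ref{thm:main} gives, for every $1\le k<m$, a function that is DC along exactly the DC maps of rank at most $k$.
\item \textbf{Uniformity and optimal regularity.} The curve test fails even with a uniform linear estimate, and in every class $C^{1,\omega}$ with concave modulus that is larger than $C^{1,1}$ (Corollaries~\ref{cor:curves} and~\ref{cor:regularity}).
\item \textbf{Vector-valued superposition.} The same nowhere DC functions act on bounded maps in $W^{2,1}(\R^d,\R^m)$ for every $d$ (Corollary~\ref{cor:sobolev}).
\end{itemize}

\section{Related Work}

\paragraph{Testing regularity along curves.}
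Smoothness can be tested along smooth curves \citep{boman}, and convexity along lines. For the DC property, the closest result is the example of \citet{vz18}, a non-DC function in the plane that is DC along all convex curves. Convex curves are a proper subclass of DC curves, and that example leaves the problem above open. For the theory of DC maps between normed spaces, including counterexamples involving infinite-dimensional spaces, see \citet{vz89} and \citet{dvz}.

\paragraph{Koopman factorizations.}
\citet{hashimoto} introduced Sobolev Koopman bounds for networks with full-rank weights. \citet{source} treat vector-valued spaces and state the restriction factorization for injective layers explicitly. We borrow this way of organizing the estimate. Their Hilbert-space inequalities do not apply to DC functions and are not used here.

\paragraph{Convex-analytic tools.}
Control functions and their behavior under composition and inversion come from \citet{hartman} and \citet{vz89}. Lemmas~\ref{lem:compose} and~\ref{lem:section} are simple cases of their results, proved here in the form we need. Gluing by a maximum follows the method of \citet{richberg}. Sections of convex functions and the volume of the subgradient image are standard in Monge--Amp\`ere theory, and our lower bound uses the argument behind Alexandrov's maximum principle \citep[see][]{gutierrez}.

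\section{Preliminaries}

\subsection{Notation and control functions}
Throughout, $\Omega\subset\R^d$ is nonempty, open and convex, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is an open ball. For $g:\Omega\to\R^m$, put
\[
\Delta g(u,v)=\frac{g(u)+g(v)}2-g\Big(\frac{u+v}2\Big).
\]

\begin{definition}[Control]
Let $g:\Omega\to\R^m$ be continuous. A function $h:\Omega\to\R$ \emph{controls} $g$ if $h+\langle e,g\rangle$ is convex for every $|e|\le1$. Equivalently, $h$ is continuous and $|\Delta g|\le\Delta h$. The map $g$ is \emph{DC} if it has a control.
\end{definition}

A map is DC exactly when each coordinate is a difference of convex functions. A scalar function $\phi$ is controlled by $h$ exactly when $h+\phi$ and $h-\phi$ are convex. For a DC map on all of $\R^d$, define
\[
[g]=\inf\{\Lip h: h\text{ controls }g\}\in[0,\infty].
\]
This quantity is subadditive, and $[a\,g((\cdot-x)/\rho)]=(a/\rho)[g]$ for $a,\rho>0$. When $d=1$, the control condition says that $h''\ge|g''|$ as measures. Hence
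\begin{equation}\label{eq:oned}
[g]=\tfrac12|g''|(\R)\qquad(d=1).
\end{equation}

We use two theorems of \citet{hartman}. A locally DC function on $\Omega$ is DC on $\Omega$. If $g:\Omega\to\Omega'$ and $g_1:\Omega'\to\R^l$ are DC, with $\Omega'$ open and convex, then $g_1\circ g$ is DC.

\subsection{First-order remainders}
A finite convex function on $\Omega$ is locally Lipschitz and differentiable almost everywhere. If $\phi$ is differentiable at $z$, write
\[
\mE_z\phi(u)=\phi(u)-\phi(z)-D\phi(z)(u-z).
\]
For convex $\phi$, the Lipschitz constant of $\mE_z\phi$ on $B(z,\varepsilon)$ tends to zero with $\varepsilon$, because subgradients at nearby points converge to $\nabla\phi(z)$ \citep[Sections 24--25]{rockafellar}. If $h$ controls $g$ and both are differentiable at $z$, convexity of $h+\langle e,g\rangle$ gives
\begin{equation}\label{eq:remainder}
|\mE_zg|\le\mE_zh\quad\text{on }\Omega.
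\end{equation}
We say that $g$ has \emph{rank at most $k$} if $\rank Dg\le k$ almost everywhere. Its Koopman operator is the linear map $\mK_gf=f\circ g$.

\section{A Koopman Bound for Rank-Deficient DC Maps}

A \emph{$k$-plate of size $\delta$} in $\R^m$ is a set
\[
T=\{y:|y-x|\le\delta,\ \dist(y-x,S)\le\delta^2\},
\]
where $x\in\R^m$ and $S$ is a linear subspace of dimension at most $k$.

\begin{definition}[Plate restriction constant]
For continuous $f:\R^m\to\R$, let
\[
\mathrm G_{k,\delta}(f)=\sup_T\ \inf\{[\phi]:\ \phi:\R^m\to\R\text{ is bounded and DC},\ \phi=f\text{ on }T\},
\]
where $T$ ranges over all $k$-plates of size $\delta$.
\end{definition}

\begin{theorem}[Restriction bound]\label{thm:koopman}
Let $f:\R^m\to\R$ be continuous, let $0<\delta\le1$, and let $\Lambda>12\,\mathrm G_{k,\delta}(f)/\delta$. Let $g:\Omega\to\R^m$ have control $h$ and rank at most $k$, and suppose that $|g|\le M$. Then $\mK_gf$ has a control $H$ such that
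\begin{equation}\label{eq:control}
0\le H-\Lambda(1+2M)h\le\Lambda(1+M^2).
\end{equation}
If $\Omega=\R^d$, then $[\mK_gf]\le\Lambda(1+2M)[g]$.
\end{theorem}

The map $g$ need not be injective, its rank may vary, and its nonzero singular values may be arbitrarily small.

\section{Functions That Detect Rank}

\subsection{Periodic building blocks}
The next proposition separates the restriction cost from the full cost. The lower bound survives small uniform perturbations, which will allow us to add infinitely many blocks.

\begin{proposition}[Small restrictions and large controls]\label{prop:block}
For each $n\ge2$ there is $C_n>0$ with the following property. For every integer $N\ge1$ there are $r\in(0,1)$ and a $\Z^n$-periodic $F\in C^\infty(\R^n)$ such that, for $0<\delta\le r$, the function $F_\delta(x)=\delta^2F(x/\delta)$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\mathrm G_{n-1,\delta}(F_\delta)\le C_n\delta$.
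\item Let $Y\subset\R^n$ be an open axis-parallel cube of side $\ell\ge4\delta$. If $|\phi-F_\delta|\le\delta^2r/4$ on $Y$, then every control $c$ of $\phi$ on $Y$ satisfies $\Lip c\ge\ell N^{1/n}/4$.
\end{enumerate}
\end{proposition}

\subsection{Main theorem}
A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The class $C^{1,\omega}$ consists of the $C^1$ functions with $|\nabla f(x)-\nabla f(y)|\le C\omega(|x-y|)$ for some $C$.

\begin{theorem}[Exact rank detection]\label{thm:main}
Let $1\le k<m$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a $\Z^m$-periodic function $f\in C^{1,\omega}(\R^m)$ such that the following hold for every $d$, every open convex $\Omega\subset\R^d$, and every DC map $g:\Omega\to\R^m$.
\begin{enumerate}[label=(\roman*)]
\item The function $f\circ g$ is DC if and only if $g$ has rank at most $k$.
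\item If $g$ has rank at most $k$, $|g|\le M$, and $h$ controls $g$, then $f\circ g$ has a control $H$ with
\[
0\le H-(1+2M)h\le1+M^2.
\]
If also $\Omega=\R^d$, then $[f\circ g]\le(1+2M)[g]$.
\end{enumerate}
\end{theorem}

\subsection{Consequences}

\begin{corollary}[The curve problem]\label{cor:curves}
The problem of Vesel\'y and Zaj\'{\i}\v{c}ek has a negative answer on every nonempty open convex subset of $\R^m$, $m\ge2$. The function $f$ of Theorem~\ref{thm:main} is DC along every DC curve and is DC on no ball. Moreover, if $\gamma:[a,b]\to\R^m$ is absolutely continuous, $|\gamma|\le M$, and $\gamma'$ has bounded variation, then
\[
\Var\big((f\circ\gamma)'\big)\le(1+2M)\big(|\gamma'(a+)|+|\gamma'(b-)|+\Var(\gamma')\big),
\]
where $\Var$ is the essential variation on $(a,b)$.
\end{corollary}

For a unit-speed curve of total curvature $\kappa$, the right side is at most $(1+2M)(2+\kappa)$. Thus a uniform bound in terms of total curvature does not repair the test.

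\begin{corollary}[Regularity threshold]\label{cor:regularity}
Let $m\ge2$ and let $\omega$ be a concave modulus. Every function in $C^{1,\omega}(\R^m)$ that is DC along all DC curves is DC if and only if $\omega(t)=O(t)$ as $t\downarrow0$.
\end{corollary}

A function of one variable that acts by composition on $W^{2,1}\cap L^\infty$ belongs to $W^{2,1}_{\mathrm{loc}}(\R)$ and is therefore DC; see \citet{bs} for a survey of such acting conditions. For vector-valued maps, acting does not imply the DC property.

\begin{corollary}[Vector-valued superposition]\label{cor:sobolev}
The function $f$ in Theorem~\ref{thm:main} can be chosen with the following additional property. If $g\in W^{2,1}(\R^d,\R^m)$ and $|g|\le M$, then $f\circ g-f(0)\in W^{2,1}(\R^d)$, and for every unit vector $e$,
\[
\|\partial_e^2(f\circ g)\|_{L^1}\le(1+2M)\|\partial_e^2g\|_{L^1}.
\]
\end{corollary}

\begin{remark}[Optimality of the rank]
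With $k=m-1$, the function $f\circ g$ is DC for every DC map $g$ from a domain of dimension less than $m$. One cannot allow dimension $m$, since the identity would then be a test map.
\end{remark}

\begin{remark}[Normed spaces]
Let $X$ be a real normed space of dimension at least two, and let $L:X\to\R^2$ be a continuous linear surjection. For $m=2$, the function $f\circ L$ is DC along all DC curves in $X$. Restricting it to planes complementary to $\ker L$ shows that it is nowhere locally DC.
\end{remark}

\section{Limitations}
The results rule out a family of tests for the DC property. They do not provide an intrinsic characterization of DC functions, or of the larger class of functions that are DC along curves. Theorem~\ref{thm:koopman} is a sufficient condition at one scale, and no converse is claimed. The numerical constants have not been optimized.

\section{Conclusion}
The Koopman operator of a rank-deficient DC map factors locally through restriction to a thin plate. Plates see few bumps of a configuration in general position, whereas a convex control must account for all of them. This gap answers the curve problem negatively in every dimension $m\ge2$, at every deficient rank, and at every regularity short of a Lipschitz gradient.

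\appendix

\section{Proof of the Restriction Bound}

\subsection{Two convexity lemmas}

\begin{lemma}[Growth bounds the slope]\label{lem:growth}
Let $H:\R^d\to\R$ be convex and let $c:\R^d\to\R$ be Lipschitz. If $H-c$ is bounded above, then $\Lip H\le\Lip c$.
\end{lemma}

\begin{proof}
Let $p\ne0$ be a subgradient of $H$ at $u$. For $t>0$,
\[
H(u)+t|p|\le H(u+tp/|p|)\le c(u)+t\Lip c+\sup(H-c).
\]
Letting $t\to\infty$ gives $|p|\le\Lip c$.
\end{proof}

\begin{lemma}[Convex pullbacks]\label{lem:compose}
Let $h$ control $g:\Omega\to\R^m$. Suppose that $\psi:\R^m\to\R$ is convex and has a subgradient $p_y$ with $|p_y|\le b$ at each $y\in g(\Omega)$. Then $\psi\circ g+bh$ is convex.
\end{lemma}

\begin{proof}
We have
\[
\psi\circ g+bh=\sup_{y\in g(\Omega)}\big(\psi(y)+\langle p_y,g-y\rangle+bh\big),
\]
and every function in the supremum is convex.
\end{proof}

\subsection{Gluing controls on sections}

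\begin{lemma}[Gluing]\label{lem:glue}
Let $Q:\Omega\to\R$ be convex and differentiable at every point of a dense set $Z\subset\Omega$. Let $t,\Lambda>0$, and put $V_z=\{u\in\Omega:\mE_zQ(u)<t\}$ for $z\in Z$. Suppose that a continuous $\phi:\Omega\to\R$ has, on each $V_z$, a control $c_z$ with $0\le c_z\le\Lambda t/4$. Then $\phi$ has a control $H$ on $\Omega$ with
\[
\Lambda Q\le H\le\Lambda Q+\Lambda t/4.
\]
\end{lemma}

\begin{proof}
Each $V_z$ is open and convex, and $Q-\mE_zQ$ is affine. Hence
\[
H_z=\Lambda(Q-\mE_zQ)+c_z
\]
controls $\phi$ on $V_z$. Define
\[
H(u)=\sup\{H_z(u):z\in Z,\ u\in V_z\}.
\]
Since $Q$ is locally Lipschitz, $\mE_zQ(u)\to0$ as $z\to u$ within $Z$. The supremum is therefore over a nonempty set, and $H\ge\Lambda Q$. The upper bound follows from $\mE_zQ\ge0$.

If $u\in V_z$ and $\mE_zQ(u)\ge t/3$, then $H_z(u)\le\Lambda Q(u)-\Lambda t/12$. Thus the supremum defining $H(u)$ may be restricted to indices with $\mE_zQ(u)<t/3$.

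Fix $u_0\in\Omega$. Choose $\varepsilon>0$ so that $B(u_0,3\varepsilon)\subset\Omega$ and the oscillation of $Q$ on this ball is at most $t/6$. Put $U=B(u_0,\varepsilon)$. Let $u,v\in U$ and suppose that $\mE_zQ(u)<t/3$. The functions $\mE_zQ$ and $Q$ have the same second differences, and $\mE_zQ(2u-v)\ge0$. Consequently,
\[
\mE_zQ(v)\le2\mE_zQ(u)+Q(v)+Q(2u-v)-2Q(u)<t.
\]
So every index relevant at some point of $U$ satisfies $U\subset V_z$. It follows that, on $U$,
\[
H\pm\phi=\sup_{z:\,U\subset V_z}(H_z\pm\phi).
\]
Both functions $H\pm\phi$ are therefore finite and convex near every point of $\Omega$. Hence they are convex on $\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:koopman}}

\begin{proof}
Put
\[
Q=|g|^2+(1+2M)h,\qquad b=\Lambda\delta/12>\mathrm G_{k,\delta}(f).
\]
Lemma~\ref{lem:compose} with $\psi(y)=|y|^2$ shows that $Q$ is convex. Let $Z$ be the set of points where $g$ and $h$ are differentiable and $\rank Dg\le k$. It has full measure and is therefore dense.

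\proofstep{Sections are mapped into plates.}
For $z\in Z$, expanding the square gives
\[
\mE_z(|g|^2)=|g-g(z)|^2+2\langle g(z),\mE_zg\rangle.
\]
By \eqref{eq:remainder},
\[
\mE_zQ\ge|g-g(z)|^2+\mE_zh.
\]
On $V_z=\{\mE_zQ<\delta^2\}$ we thus have
\[
|g-g(z)|<\delta,\qquad|\mE_zg|\le\mE_zh<\delta^2.
\]
Hence $g(V_z)$ lies in the $k$-plate $T_z$ of size $\delta$ with center $g(z)$ and subspace $\ran Dg(z)$.

\proofstep{Restriction followed by pullback.}
Choose a bounded function $\phi_z$ on $\R^m$ that equals $f$ on $T_z$ and has a control $c$ with $\Lip c\le b$. By Lemma~\ref{lem:growth}, the convex functions $c\pm\phi_z$ are $b$-Lipschitz. By Lemma~\ref{lem:compose}, $c\circ g+bh$ controls $\phi_z\circ g$. On $V_z$, this last function equals $f\circ g$. Adding an affine function, we find that
\[
c_z=c\circ g-c(g(z))+b\delta+b\,\mE_zh
\]
controls $f\circ g$ on $V_z$. On that set,
\[
0\le c_z\le2b\delta+b\delta^2\le3b\delta=\Lambda\delta^2/4.
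\]

\proofstep{Gluing.}
Lemma~\ref{lem:glue} with $t=\delta^2$ gives a control $H$ of $f\circ g$ with $\Lambda Q\le H\le\Lambda Q+\Lambda/4$. Since $0\le|g|^2\le M^2$, this implies \eqref{eq:control}. If $\Omega=\R^d$ and $h$ is Lipschitz, Lemma~\ref{lem:growth} gives $\Lip H\le\Lambda(1+2M)\Lip h$. Taking the infimum over $h$ proves the last assertion.
\end{proof}

\section{Construction of the Building Blocks}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $P$ consist of $N$ distinct points of the moment curve $\{(t,t^2,\dots,t^n):0<t<1\}$. An affine hyperplane contains at most $n$ of them, because a nonzero polynomial of degree at most $n$ has at most $n$ roots. Choose $r\in(0,1)$ so small that:
\begin{enumerate}[label=(\alph*)]
\item the closed balls $\overline B(p,r)$, $p\in P$, are disjoint and lie in $(0,1)^n$;
\item every affine hyperplane is within distance $2r$ of at most $n$ points of $P$.
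\end{enumerate}
If (b) failed for arbitrarily small $r$, a subsequence of the offending hyperplanes would converge to a hyperplane through $n+1$ points of $P$. So this choice is possible.

Fix $\psi\in C_c^\infty(B(0,1))$, depending only on $n$, with $\psi(0)=1$. A large multiple of $(1+|x|^2)^{1/2}$ controls $\psi$, so $\beta=1+[\psi]$ is finite. Define
\[
F(x)=\sum_{p\in P+\Z^n}r\,\psi\Big(\frac{x-p}r\Big).
\]
With $\rho=\delta r$, the function $F_\delta$ is the sum of the bumps $\delta\rho\,\psi((\cdot-x)/\rho)$ over the centers $x\in\delta(P+\Z^n)$. Each bump has $[\,\cdot\,]\le\beta\delta$.

\proofstep{Restriction to a plate.}
Let $T$ be an $(n-1)$-plate of size $\delta\le r$. The set $\delta^{-1}T$ lies in a closed ball of radius one, so it meets at most $3^n$ open unit lattice cells. It also lies within distance $\delta\le r$ of an affine hyperplane. By (b), it meets at most $n$ of the balls $B(p,r)$ in each cell. Thus $F_\delta$ agrees on $T$ with a sum of at most $n3^n$ bumps. This proves (i) with $C_n=n3^n\beta$.

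\proofstep{Volume of the subgradient image.}
Let $Y$, $\phi$ and $c$ be as in (ii), and assume that $\Lip c<\infty$. The cube $Y$ contains at least
\[
(\lfloor\ell/\delta\rfloor-1)^n\ge(\ell/(2\delta))^n
\]
open cells of the lattice $\delta\Z^n$. Let $x$ be a bump center in one of these cells. Then $F_\delta(x)=\delta\rho$, and $F_\delta=0$ on $\partial B(x,\rho)$.

Let $\lambda_x$ be an affine function supporting the convex function $c+\phi$ at $x$. Then $c-\lambda_x\ge-\phi$, with equality at $x$. Since $|\phi-F_\delta|\le\delta\rho/4$,
\[
(c-\lambda_x)(x)\le-\tfrac34\delta\rho,\qquad
c-\lambda_x\ge-\tfrac14\delta\rho\quad\text{on }\partial B(x,\rho).
\]
Let $q\in B(\nabla\lambda_x,\delta/2)$. By these inequalities, the convex function $c-\langle q,\cdot\rangle$ is strictly larger at every point of $\partial B(x,\rho)$ than at $x$. By convexity the same holds at every point of $Y\setminus B(x,\rho)$. The function therefore attains its minimum over $Y$, and all its minimizers lie in $B(x,\rho)$.

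This has two consequences. First, $q$ is a subgradient of $c$ at a point of $Y$, so $|q|\le\Lip c$. Second, the balls $B(\nabla\lambda_x,\delta/2)$ are disjoint for different centers, because the balls $B(x,\rho)$ are disjoint. Comparing volumes yields
\[
(\Lip c)^n\ge N\Big(\frac{\ell}{2\delta}\Big)^n\Big(\frac\delta2\Big)^n=N\Big(\frac\ell4\Big)^n.
\]
This proves (ii).
\end{proof}

\section{Proofs of the Main Theorem and Its Corollaries}

\subsection{A local right inverse}

\begin{lemma}[DC right inverse]\label{lem:section}
Let $h$ control $g:\Omega\to\R^n$. Suppose that $g$ and $h$ are differentiable at $z$ and that $Dg(z)$ is onto. Then there are an open axis-parallel cube $Y\subset\R^n$ and a DC map $\theta:Y\to\Omega$ with $g\circ\theta=\mathrm{id}_Y$.
\end{lemma}

\begin{proof}
Choose a linear map $J:\R^n\to\R^d$ with $Dg(z)J=\mathrm{id}$. Near $0$, put
\[
\Phi(w)=g(z+Jw),\qquad\eta(w)=\mE_zh(z+Jw).
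\]
Then $\eta$ controls $\Phi$. The functions $h$ and $h+g_i$, where $g_i$ are the coordinates of $g$, are convex and differentiable at $z$. Hence, on a small ball $U$ about $0$,
\[
\Lip(\Phi-\mathrm{id})\le\tfrac12,\qquad\Lip\eta\le\tfrac14.
\]
In particular $|w-w'|\le2|\Phi(w)-\Phi(w')|$ on $U$. By the contraction principle, $\Phi(U)$ contains an open cube $Y$ about $\Phi(0)$. Let $\xi:Y\to U$ be the Lipschitz inverse.

For $x,y\in Y$, put $u=\xi(x)$, $v=\xi(y)$, $w=\xi((x+y)/2)$, and $a=\Delta\eta(u,v)$. Then
\[
|\Phi(w)-\Phi((u+v)/2)|=|\Delta\Phi(u,v)|\le a.
\]
It follows that $|\Delta\xi(x,y)|=|(u+v)/2-w|\le2a$, and that
\[
\Delta(\eta\circ\xi)(x,y)=a+\eta((u+v)/2)-\eta(w)\ge a/2.
\]
Thus $4\eta\circ\xi$ controls $\xi$. Take $\theta=z+J\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $n=k+1$ and $\varepsilon_j=2^{-j}/(13C_n)$. Let $\pi_1,\pi_2,\dots$ list the coordinate projections $\R^m\to\R^n$, each occurring infinitely often.

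\proofstep{Construction.}
We choose smooth periodic functions $f_j$ and numbers $\tau_j>0$ inductively, starting from $\tau_0=1$. At step $j\ge1$, put
\[
s_j=\sum_{1\le i<j}f_i,\qquad A_j=1+\|\nabla s_j\|_\infty+\|D^2s_j\|_\infty,
\]
using the operator norm for the Hessian. First choose $N_j$ such that
\begin{equation}\label{eq:N}
\varepsilon_jN_j^{1/n}\ge jA_j.
\end{equation}
Let $r_j$ and $F^{(j)}$ be given by Proposition~\ref{prop:block} for $N_j$. Then set
\[
f_j=\varepsilon_jF^{(j)}_{\delta_j}\circ\pi_j,\qquad\tau_j=\varepsilon_j\delta_j^2r_j/4,
\]
where $\delta_j\le\min\{r_j,1/j\}$ is the reciprocal of an integer and is so small that
\begin{gather}
\|f_j\|_\infty\le2^{-j}\min_{0\le i<j}\tau_i,\qquad\|\nabla f_j\|_\infty\le2^{-j},\label{eq:small}\\
|\nabla f_j(x)-\nabla f_j(y)|\le2^{-j}\omega(|x-y|)\qquad(x,y\in\R^m).\label{eq:modulus}
\end{gather}
Condition \eqref{eq:small} can be met because the two norms are constant multiples of $\delta_j^2$ and $\delta_j$. The left side of \eqref{eq:modulus} is at most $L_j\min\{|x-y|,\delta_j\}$, with $L_j$ independent of $\delta_j$. Since $\omega$ is nondecreasing, it suffices to have $\omega(t)\ge2^jL_jt$ for $t\le\delta_j$. This holds for small $\delta_j$.

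The series $f=\sum_jf_j$ converges in $C^1$. Its sum is $\Z^m$-periodic and belongs to $C^{1,\omega}$. By \eqref{eq:small},
\begin{equation}\label{eq:tail}
\|f-s_j-f_j\|_\infty\le\tau_j.
\end{equation}

\proofstep{Maps of rank at most $k$.}
Let $g$, $h$ and $M$ be as in (ii). The map $\pi_j\circ g$ is controlled by $h$, is bounded by $M$, and has rank at most $n-1$. By Proposition~\ref{prop:block}(i), Theorem~\ref{thm:koopman} applies to $F^{(j)}_{\delta_j}$ and $\pi_j\circ g$ with $\Lambda=13C_n$. After multiplication by $\varepsilon_j$, we obtain a control $H_j$ of $f_j\circ g$ with
\begin{equation}\label{eq:Hj}
0\le H_j-2^{-j}(1+2M)h\le2^{-j}(1+M^2).
\end{equation}
The series $H=\sum_jH_j$ converges locally uniformly. Its sum controls $f\circ g$ and satisfies the inequalities in (ii). The estimate for $[f\circ g]$ follows from Lemma~\ref{lem:growth}.

If $g$ has rank at most $k$ but is unbounded, apply (ii) on balls with closure in $\Omega$. Then $f\circ g$ is locally DC, hence DC.

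\proofstep{Maps of larger rank.}
Suppose that $f\circ g$ is DC and that $\rank Dg\ge n$ on a set of positive measure. Choose a point $z$ of this set at which a control of $g$ is differentiable. Choose a coordinate projection $\pi:\R^m\to\R^n$ such that $\pi Dg(z)$ is onto. Lemma~\ref{lem:section}, applied to $\pi\circ g$, gives a cube $Y$ and a DC map $\theta:Y\to\Omega$ such that $\sigma=g\circ\theta$ satisfies $\pi\circ\sigma=\mathrm{id}_Y$.

By Hartman's composition theorem, $\sigma$ and $f\circ\sigma=(f\circ g)\circ\theta$ are DC. Let $h_1$ and $h_2$ be their respective controls. After shrinking $Y$, we may assume that $\sigma$, $h_1$ and $h_2$ are Lipschitz on $Y$ and that $|\sigma|\le M_1$. Let $\ell$ be the side of $Y$, and put
\[
Q_1=|\sigma|^2+(1+2M_1)h_1,\qquad K=\Lip Q_1+\Lip h_2<\infty.
\]
The functions $A_j|y|^2\pm s_j(y)$ are convex, and their gradients have norm at most $A_j(1+2M_1)$ for $|y|\le M_1$. By Lemma~\ref{lem:compose}, $A_jQ_1$ controls $s_j\circ\sigma$. Therefore
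\[
\phi_j=\varepsilon_j^{-1}(f-s_j)\circ\sigma
\]
has the control $\varepsilon_j^{-1}(h_2+A_jQ_1)$, whose Lipschitz constant is at most $KA_j/\varepsilon_j$.

Now let $j$ satisfy $\pi_j=\pi$ and $4\delta_j\le\ell$. There are infinitely many such indices. Since $\pi\circ\sigma=\mathrm{id}_Y$, inequality \eqref{eq:tail} gives
\[
|\phi_j-F^{(j)}_{\delta_j}|\le\delta_j^2r_j/4\quad\text{on }Y.
\]
Proposition~\ref{prop:block}(ii) and \eqref{eq:N} then imply
\[
\frac{KA_j}{\varepsilon_j}\ge\frac{\ell N_j^{1/n}}4\ge\frac{\ell jA_j}{4\varepsilon_j}.
\]
Thus $K\ge\ell j/4$ for infinitely many $j$, a contradiction. This completes the proof of (i).
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:curves}]
A DC curve has rank at most $1\le k$, while the identity on a ball has rank $m>k$. Theorem~\ref{thm:main}(i) gives the first assertions. For the estimate, extend $\gamma$ by the constant $\gamma(a)$ to the left and by $\gamma(b)$ to the right. The extension is DC, is bounded by $M$, and satisfies
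\[
|\gamma''|(\R)=|\gamma'(a+)|+|\gamma'(b-)|+\Var(\gamma').
\]
Apply Theorem~\ref{thm:main}(ii) and \eqref{eq:oned}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regularity}]
By concavity, $\omega(t)/t$ is nonincreasing. If it is unbounded, it tends to infinity as $t\downarrow0$, and Theorem~\ref{thm:main} gives a counterexample. If it is bounded, every $f\in C^{1,\omega}$ has a Lipschitz gradient and is controlled by a multiple of $|x|^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
Take $f=\sum_jf_j$ as constructed above. The Gagliardo--Nirenberg inequality $\|Dg\|_{L^2}^2\le C\|g\|_{L^\infty}\|D^2g\|_{L^1}$ and the chain rule show that $u_j=f_j\circ g-f_j(0)$ belongs to $W^{2,1}(\R^d)$. By \eqref{eq:small}, $\sum_j\|u_j\|_{W^{1,1}}<\infty$.

Fix a unit vector $e$. On almost every line parallel to $e$, the map $g$ has a $C^1$ representative that is bounded by $M$ and has integrable second derivative $\partial_e^2g$. This representative is a DC curve. Apply \eqref{eq:Hj}, Lemma~\ref{lem:growth} and \eqref{eq:oned} on each such line, and integrate over the lines. This gives
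\[
\|\partial_e^2u_j\|_{L^1}\le2^{-j}(1+2M)\|\partial_e^2g\|_{L^1}.
\]
Mixed second derivatives are linear combinations of pure directional ones, so $\sum_ju_j$ converges in $W^{2,1}$. Its sum is $f\circ g-f(0)$, and summing the last inequality gives the stated bound.
\end{proof}

\end{document}
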